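# Minimizing decision table sizes when the frames are given: three values suffice, two do not

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dimension of a decision table can be shrunk when the optimal action does not depend on it. Lonely arcs reveal some such dimensions, and the test for requisite parents reveals more. The known proof that this test is complete for several decisions chooses the frames (value sets) of the variables itself. This paper takes the frames as given. For soluble decision networks, which include influence diagrams and stepwise-decomposable networks, we prove that the test is exact whenever every random node has at least three values and every decision at least two. The tables that backward induction computes on the requisite parents then admit no further merging of cells that is valid for all parameters. Moreover, every arc from a random node to a decision in the pruned skeleton can have positive value. The number three is optimal: one binary random node can make arbitrarily many requisite dimensions shrinkable. For smooth soluble networks, the test for shrinkable dimensions is exact as soon as all frames have at least two values.

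## 1 Introduction

An influence diagram [5] is solved by filling in one decision table for each decision node. A table has one dimension per parent of its node, so its size is a product of frame sizes. Deleting a dimension that does not affect the optimal action is called *dimension shrinking*.

Zhang, Qi and Poole [13, Theorem 2] proved that a *lonely* arc in a smooth stepwise-decomposable decision network (SDDN) always permits dimension shrinking. Finer tests, based on d-separation, were given by Fagiuoli and Zaffalon [4], Shachter [11], Nielsen and Jensen [9], and Nilsson and Lauritzen [10]. The parents that survive are called *requisite*.

Is every requisite parent needed? For one decision, this was proved by Lee and Bareinboim [7] and Everitt *et al* [3]. Nielsen and Jensen [9] argued it for several decisions. The closest result to ours is that of van Merwijk, Carey and Everitt [12], who pointed out a gap in that argument and proved that every requisite random parent in a soluble diagram can have positive value. Carey *et al* [2] have partial results for insoluble diagrams.

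The construction in [12] lets the frames grow with the diagram, using products of frames and bit strings indexed by other variables. At the preprocessing stage, however, the frames are already fixed. The question is then whether the graph and the frames together permit more shrinking than the graph alone.

We show that in soluble networks they do not, provided random nodes have at least three values and decisions at least two (Section 4). With a binary random node they can, unless the network is smooth. The pruning test and its soundness are known, and are reviewed in Section 3. The main proof (Section 5) treats expected utilities as polynomials in the parameters, as Meek [8] did for probabilities in Bayesian networks with fixed frames. The added difficulty is that these polynomials depend on the later decision tables, which must themselves be optimal.

We first fix the terminology.

## 2 Decision networks and optimal decision tables

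A *skeleton* $\mathcal K$ is an acyclic directed graph of random, decision and value nodes, in which value nodes have no children. The parents of $x$ form the set $\pi_x$, and its *family* is $\pi_x\cup\{x\}$. Each random or decision node has a finite frame $\Omega_x$. A *network* over $\mathcal K$ adds conditional probabilities and value functions $f_v$. The utility is the sum of the value functions. A *table* for $d$ assigns an action to each *cell*, that is, to each configuration of $\pi_d$. We assume that barren nodes have been removed, so every non-value node has a value descendant.

For an ordering $d_1,\dots,d_m$ of the decisions, put
$$I_k=\{d_1,\dots,d_{k-1}\}\cup\pi_{d_1}\cup\dots\cup\pi_{d_k}.$$
The skeleton is *soluble* [10] if, for some ordering and every $k$, the set $\pi_{d_k}\cup\{d_k\}$ d-separates the value descendants of $d_k$ from $I_k\setminus\pi_{d_k}$. We fix such an ordering. We freely use the moral graph criterion for d-separation [6].

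The *downstream set* of $d$ consists of the nodes outside its family that $\pi_d$ does not separate from $d$ in the moral graph of $\mathcal K$. An arc $b\to d$ is *lonely* if $b$ has no moral neighbour in that set. The skeleton is *smooth* if no arc leads from the downstream set of a decision to one of its parents. In an SDDN, the decisions can be ordered so that the downstream set of $d_k$ avoids $I_k$. Hence SDDNs, and in particular influence diagrams, are soluble.

No node of $I_k$ descends from $d_k$, since it would have an unblocked directed path to a value descendant of $d_k$. Giving each $d_k$ the parents $I_k$ therefore creates no cycle. Call the result the *completion*.

A *history* $h$ is a configuration of $I_k$. Let $W_k(h,a)$ be the probability of $h$, with its decisions held fixed, times the best expected utility attainable in the completion after $h$ and action $a$. An action is *optimal at $h$* if it maximizes $W_k(h,\cdot)$. It is optimal in a cell if it is optimal at every history extending that cell. A table is *optimal* if all its entries are. By Proposition 1 below, this is the cell-by-cell optimality delivered by backward induction, as in equation (10) of [13].

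Given a skeleton and frames, $d$ is *independent* of a parent $b$ if every network with those frames has an optimal table for $d$ that ignores $b$.

## 3 Requisite parents

The following polynomial-time procedure is the reduction of [10], written in terms of moral graphs.

**Procedure REQUISITE($\mathcal K$)**

- Input: a soluble skeleton.
- Output: sets $R_1,\dots,R_m$, and the pruned skeleton $\mathcal K^*$ in which $d_k$ has parents $R_k$.

For $k=m,\dots,1$:

1. Form $G_k$ by giving $d_l$ the parents $R_l$ for $l>k$, and deleting all arcs into $d_1,\dots,d_k$. Let $V_k$ be the set of value descendants of $d_k$ in $G_k$.
2. Restrict $G_k$ to $V_k\cup I_k\cup\{d_k\}$ and its ancestors, and take the moral graph.
3. Let $H_k$ be the component of $d_k$ after $I_k$ is deleted. Let $R_k$ be the set of nodes of $I_k$ adjacent to $H_k$.

Let $E_k\subseteq R_k$ consist of the nodes of $I_k$ with a parent in $H_k$. Let $F_k$ consist of the random and value nodes of $H_k\cup E_k$. Their families lie in $H_k\cup R_k$. A *link* is an arc from a random node of $H_k$ to a node of $F_k$.

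If $V_k$ is empty, then $H_k=\{d_k\}$ and $R_k=\emptyset$, and we call $d_k$ *idle*. Otherwise every node of $H_k$ has a directed path through $H_k$ to $V_k\cup E_k$.

**Lemma 1**

(a) *$R_k\subseteq\pi_{d_k}$, and no arc from $R_k$ to $d_k$ is lonely.*

(b) *For $l>k$, we have $d_l\in H_k$ if and only if $V_l\cap V_k\ne\emptyset$. In that case $d_l$ descends from $d_k$ in $G_k$, and $V_l\subseteq V_k$, $H_l\subseteq H_k$, $F_l\subseteq F_k$.*

(c) *Every node of $R_k$ belongs to $E_k$ or is a parent of a node of $F_k$.*

(d) *Every node of $F_k$ is joined to $V_k$ by an undirected path of links.*

**Proof:** We use backward induction on $k$.

(a) A moral neighbour of $d_k$ is a child of $d_k$ or a parent of such a child, and every such child has a directed path to $V_k$. So each $b\in R_k$ has a moral path to $V_k$ through $H_k\setminus\{d_k\}$. Thus $b$ is d-connected to $V_k$ given the rest of $I_k\cup\{d_k\}$, in $G_k$ and hence in $\mathcal K$. Solubility and weak union force $b\in\pi_{d_k}$. Finally, $H_k\setminus\{d_k\}$ lies in the downstream set.

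(b) A later decision in the ancestral set of step 2 is not an ancestor of $I_k\cup\{d_k\}$, so it is an ancestor of $V_k$. Conversely, take a directed path from $d_k$ to a node of $V_l$. Its last node in $I_l\cup\{d_l\}$ is $d_l$ or a member of $R_l$, because the rest of the path lies in $H_l$. So $d_l$ descends from $d_k$. The nodes of $H_l\cup E_l$ are ancestors of $V_l$ or of $d_l$ in $G_k$, and the moral edges within $H_l$ persist. This gives the inclusions.

(c) The node lies in a family that meets $H_k$. If this is the family of a later decision, apply the induction hypothesis and (b).

(d) Suppose a link component $\Gamma$ of $F_k$ misses $V_k$. No node of $\Gamma\cap H_k$ is a parent of a later decision in $H_k$, by (c) and (d) for that decision. No node of $\Gamma$ has a decision parent in $H_k$ either. Such a node would have a directed path to $V_k$, and this path would stay in $\Gamma$ until it met a value node or a parent of a decision. Hence $\Gamma\cap H_k$ is nonempty, omits $d_k$, and has no moral neighbour in the rest of $H_k$. This contradicts the connectedness of $H_k$. □

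A *continuation* for $d_k$ is a choice of a table $\sigma_l$ on $R_l$ for each later $d_l\in H_k$. For $r\in\Omega_{R_k}$, define
$$Q_k(r,a)=\sum\ \prod_{y\in F_k\text{ random}}P(y\mid\pi_y)\prod_{d_l\in H_k,\ l>k}[\,d_l=\sigma_l(R_l)\,]\ \sum_{v\in V_k}f_v .$$
The outer sum is over the random and decision nodes of $H_k\setminus\{d_k\}$, with $R_k=r$ and $d_k=a$.

**Proposition 1** (soundness; cf. [9, 10, 13]) *Suppose $\sigma_l(r)$ maximizes $Q_l(r,\cdot)$ for all $l>k$ and all $r$. Then*
$$W_k(h,a)=Z(h)\,Q_k(h_{R_k},a)+C(h), \tag{1}$$
*where $Z(h)\ge0$, with strict inequality if all probabilities are positive. Consequently every $d_k$ has an optimal table on $R_k$, and $\mathcal K^*$, $\mathcal K$ and the completion have the same optimal expected value.*

**Proof:** By backward induction, the later tables are optimal after every history. Under them, value nodes outside $V_k$ do not descend from $d_k$, and they contribute $C(h)$. In the contribution of $V_k$, nodes outside the ancestral set sum out. The remaining factors that meet $H_k$ give $Q_k$, and the others give $Z(h)$. □

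Lemma 1(b) arranges the non-idle decisions in a forest. Call $d_l$ a *successor* of $d_k$ if $k$ is the largest index below $l$ with $V_k\cap V_l\neq\emptyset$. The sets $V_l$ of the successors of $d_k$ are disjoint, and their sets $H_l$ contain all later decisions in $H_k$. The remaining nodes of $V_k$ are *fresh*: no later decision is their ancestor in $G_k$.

If $d_l$ is a successor of $d_k$, no decision between them in the ordering is an ancestor of $d_l$ in $G_k$. So $R_l\setminus I_k$ consists of a set $S_l$ of random nodes and possibly $d_k$. Also, either $d_k\in R_l$ or a directed path of random nodes leads from $d_k$ to $S_l$.

## 4 Dimension shrinking and frames

Pruning removes every lonely arc, and sometimes more. In the skeleton with arcs $b\to d\to v_1\leftarrow q\to v_2\leftarrow b$, the arc $b\to d$ is not lonely, yet it is removed. Our main theorem says when nothing further can be removed.

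**Theorem 1** *Let $\mathcal K$ be soluble. Fix any frames with at least three values for each random node and at least two for each decision.*

1. *The decision $d_k$ is independent of a parent $b$ if and only if $b\notin R_k$.*
2. *If two cells of $d_k$ differ on $R_k$, there is a network with these frames and positive probabilities in which no action is optimal in both cells. In this network, every optimal table for $d_k$ depends on every member of $R_k$.*
3. *If $b\in R_k$ is random, there is a network over $\mathcal K^*$ with these frames whose optimal expected value strictly decreases when $b\to d_k$ is deleted.*

The proof is in Section 5. Part 2 excludes more than the deletion of dimensions.

**Corollary 1** *Under the hypotheses of Theorem 1, partition the cells of $d_k$ so that every network with the given frames has an optimal table that is constant on each block. The least possible number of blocks is $\prod_{b\in R_k}|\Omega_b|$.* □

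Part 3 must be stated for $\mathcal K^*$. In $\mathcal K$, an idle decision with a large enough frame might observe $b$ and report it to $d_k$.

The next theorem shows that three cannot be lowered to two, even at a single node.

**Theorem 2** *For every $n$, there is an influence diagram with two decisions, a decision $d$ with $n$ requisite random parents, and a random node $w$, with the following property. If $w$ is binary, then, whatever the other frames are, every network has a constant optimal table for $d$.*

**Proof:** Let $B=\{b_1,\dots,b_n\}$ and $q$ be random roots. Let the decisions $d,e$, the random nodes $o,w$ and the value node $v$ have parents
$$\pi_d=B,\quad \pi_o=\{q,d\},\quad \pi_e=B\cup\{d,o\},\quad \pi_w=B\cup\{e\},\quad \pi_v=\{w,q\}.$$
The procedure removes no arc.

Write $f_v(w,q)=f(q)+w\,c(q)$ for $w\in\{0,1\}$. For a configuration $\beta$ of $B$, let $m(\beta)\pm t(\beta)$, with $t(\beta)\geq0$, be the extreme values of $P(w=1\mid\beta,e)$ as $e$ varies. The best expected utility given $\beta$ and $d$ is
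$$\mathbb E f(q)+m(\beta)\,\mathbb E c(q)+t(\beta)\sum_o\Big|\sum_qP(q)P(o\mid q,d)c(q)\Big| .$$
An action maximizing the last sum is optimal for every $\beta$. □

Here $d$ selects a test, and $B$ only scales the worth of that test. In smooth skeletons, the class of [13, Theorem 2], this cannot happen. The proof uses parity, in the manner of [3, 7].

**Theorem 3** *Let $\mathcal K$ be smooth and soluble, and fix any frames with at least two values each. Any two cells of $d_k$ that differ on $R_k$ have disjoint sets of optimal actions in some network with these frames. Hence $d_k$ is independent of a parent $b$ if and only if $b\notin R_k$.*

**Proof:** Smoothness makes every $E_l$ empty. Call a directed path *plain* if its interior consists of random nodes of $H_k$. By backward induction, every non-value node of $H_k\cup R_k$ has a plain path to $V_k$. Indeed, if a path to $V_k$ is about to enter a later decision $d_l$, continue instead along a plain path from the member of $R_l$ just reached. For nodes of $R_k$, use Lemma 1(c).

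Let the two cells differ at $b\in R_k$. Form a bipartite graph between $V_k$ and the set consisting of $b$ and the decisions in $H_k$, with an edge whenever there is a plain path. This graph is connected, by induction over successors. Take a shortest path
$$d_k=e_0,\ v_1,\ e_1,\ \dots,\ v_n,\ e_n=b .$$
Among the $e_j$, only $e_{i-1}$ and $e_i$ have plain paths to $v_i$.

Map the frame of each $e_j$ onto $\{0,1\}$, so that the two cells give $b$ different bits. Let each random node of $H_k$ with a plain path to some $v_i$ carry the parity of those $e_j$ that reach it by plain paths. There are at most two such $e_j$. So either one parent already carries this parity, or two parents carry one bit each, and the node can compute it. In the same way, $v_i$ can pay $1$ when the bits of $e_{i-1}$ and $e_i$ agree, and $0$ otherwise.

Make the other random nodes independent and uniform, and the other value functions zero. All histories of $d_k$ have positive probability. Later decisions know $b$ in the completion, so utility $n$ is attainable exactly when the bit of $d_k$ equals that of $b$. Proposition 1 gives the other direction of the last assertion. □

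## 5 Proof of the main theorem

We work with frames $\{0,1,2\}$ for random nodes and $\{0,1\}$ for decisions, and pass to larger frames at the end. The aim is to make the difference between the two actions of $d_k$ an irreducible polynomial that involves all of $F_k$ and changes sign while the later tables stay optimal.

### 5.1 Value polynomials

The *coordinates* of a random node $y$ are $P(y=1\mid u)$ and $P(y=2\mid u)$, where $u$ ranges over parent configurations. Those of a value node are the $f_v(u)$. The *rows $z=j$* of a node are its coordinates whose $u$ has $z=j$.

A *value polynomial* is a sum of products such as $Q_k(r,a)$, with some nodes held fixed and the other decisions following fixed tables, or a difference of such sums. It has total degree at most one in the coordinates of each node, and is linear in all the utility coordinates together. If $z$ is a random node that is summed over, it has the form
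$$\sum_{u,j}P(z=j\mid u)\,B(u,j), \tag{2}$$
where $B(u,j)$ is free of the coordinates of $z$ and uses only the rows $z=j$ of its children.

To *pin* $z$ to $j$ is to set $P(z=j\mid\cdot)=1$. To *forbid* $z=j$ is to set $P(z=j\mid\cdot)=0$. A pair of polynomials has *rank two at $x$* if some $2\times2$ minor of its Jacobian in the coordinates of $x$ is a nonzero polynomial. Nonvanishing and rank two can be verified after pinning, forbidding or identifying coordinates within nodes.

**Lemma 2** *Let $z$ be a random node that is summed over, and let $x$ be a random or value child of $z$.*

(a) *A value polynomial that involves $x$ also involves $z$. This remains true with one value of $z$ forbidden.*

(b) *Suppose no table reads $z$. If a pair of value polynomials has rank two at $x$, it has rank two at $z$.*

**Proof:** (a) A polynomial free of $z$ is unchanged by pinning $z$ to either of two values. By (2), it can then involve no row of $x$.

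(b) Regard $B(u,j)$ in (2) as a vector with two components. If the rank at $z$ is below two, all differences $B(u,j)-B(u,j')$ lie on one line $L$ over the field of rational functions. Since no table reads $z$, the vectors $B(u,j)$ for different $j$ differ only by a renaming of rows. Some of them involve $x$. So for each pair $j\ne j'$ some difference is nonzero, and it is free of the rows of the third value. Hence the slope of $L$ is free of all rows of $x$.

Differentiating $B(u,j)-B(u,j')$ by a coordinate $t$ in the rows $z=j$ of $x$ gives $\partial_tB(u,j)\in L$. So the rank at $x$ is below two. □

We also use a standard fact from real algebraic geometry [1].

**Fact** *If a continuous semialgebraic function takes both signs on a connected open subset of $\mathbb R^n$, its zero set there has dimension at least $n-1$. The common zeros of an irreducible polynomial and a polynomial that it does not divide have dimension at most $n-2$.*

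### 5.2 Rich continuations

An *exchange* swaps the values $1,2$ of a random node, or the values $0,1$ of a decision. Parameters are *tied* on a set of nodes if they are invariant under the exchanges of those nodes. A continuation for $d_k$ is *symmetric* if its tables are invariant under the exchanges of the nodes of $I_k$. A cell is *clean* if none of its random entries is $0$.

Put $A_k(r)=Q_k(r,1)-Q_k(r,0)$ and $A_k=A_k(\mathbf 1)$, where $\mathbf 1$ is the all-ones cell. For a symmetric continuation, the polynomials of the clean cells arise from $A_k$ by exchanges.

Let $X^k_a$ be $Q_k(\mathbf 1,a)$ with $E_k$ pinned to $1$. This is the expected utility of $V_k$ when $I_k$ is held at $1$ and $d_k$ at $a$.

The *terminals* of $d_k$ are the nodes of $V_k$ and the random nodes of $H_k$ that lie in $R_l$ for some later $d_l\in H_k$. Every node of $F_k$ has a directed path to a terminal or to $E_k$ whose other nodes are random nodes of $H_k$ read by no table of the continuation. Call such a path an *exit path*.

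A continuation for a non-idle $d_k$ is *rich* if:

- **(R1)** $X^k_1-X^k_0$ stays nonzero when any one value of any one random node outside $I_k$ is forbidden;
- **(R2)** $(X^k_0,X^k_1)$ has rank two at every terminal.

**Lemma 3** *For a symmetric rich continuation, $A_k$ is irreducible and involves every node of $F_k$. On the space of parameters tied on $I_k$, it divides no nonzero $A_k(r)$ with $r$ unclean.*

**Proof:** Each node occurs in at most one irreducible factor. Let $y\to x$ be a link, and suppose that a factor involves $x$ but not $y$. This factor involves a coordinate in some row $y=j$ of $x$. Forbidding $y=j$ removes that coordinate from $A_k$ and leaves the factor unchanged. So $A_k$ must vanish, contrary to (R1). Thus if $x$ occurs in a factor, $y$ occurs in the same one.

The terminals occur by (R2). Each $y\in E_k$ occurs because $A_k$ is homogeneous of degree one in $P(y=1\mid\cdot)$. Following exit paths backwards, all of $F_k$ occurs. By linearity in the utilities, all value nodes occur in one factor. Lemma 1(d) now gives irreducibility.

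Let $r_y=0$ for a random $y$. If $y$ is a parent of a node of $F_k$, then $A_k$ involves a row $y=1$ that $A_k(r)$ does not, which excludes divisibility. Otherwise $y\in E_k$, and divisibility would make $A_k(r)$ vanish when $y$ is pinned to $0$.

Make all random nodes of $H_k$ deterministic functions of their parents. The parents of $y$ descend from neither $d_k$ nor a later decision, so they have a single configuration $u$. Then $A_k(r)$ is $P(y=0\mid u)$ times its value with $y$ pinned to $0$, and hence is zero. Being affine in each node, $A_k(r)$ is identically zero. □

By Lemmas 1(c) and 3, each $b\in R_k$ has a coordinate $t_b$ occurring in $A_k$ that is specific to $b=1$. It is either some $P(b=1\mid u)$ or an entry in a row $b=1$. In particular, the polynomials of distinct clean cells are not proportional.

### 5.3 Making rich continuations optimal

A parameter point *supports* a table or partial table for $d_l$ if, in each cell $r$ where the table is defined, $A_l(r)$ is the zero polynomial or strictly favours the prescribed action. Support is an open condition. It is convex in the utilities and survives their positive rescaling. By Proposition 1, tables that are all supported are optimal.

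A *plan* for $d_k$ is a symmetric rich continuation together with a table for the unclean cells of $d_k$ that is invariant under exchanges. Positive probabilities $p$ and utilities $u^-,u^+$ on $V_k$ *prepare* the plan if:

- both $(p,u^-)$ and $(p,u^+)$ support all its tables;
- in every clean cell, $A_k(r)$ is negative at $(p,u^-)$ and positive at $(p,u^+)$.

This too is an open condition.

A non-idle $d_l$ is *pending at stage $k$* if $l\ge k$ and it is not a successor of any $d_j$ with $j\geq k$.

**Proposition 2** *For every $k$, the decisions pending at stage $k$ have plans prepared by a common $p$ and their own utilities $u^\pm$, with all these parameters tied on $I_k$.*

**Proof:** We use backward induction, starting with uniform probabilities and no plans. If $d_k$ is idle, nothing changes. Otherwise we complete the tables of its successors, which gives a continuation for $d_k$. All changes to $p$ will be small enough that the other plans stay prepared.

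Fix a successor $d_l$ and put $S=S_l$. There are two cases.

- *Direct case:* $d_k\in R_l$. Choose a child $x\in F_l$ of $d_k$.
- *Indirect case:* $d_k\notin R_l$. Choose a shortest directed path $d_k\to z_1\to\dots\to z_n\to y$ of random nodes with $y\in S$ and $n\ge0$. Families of nodes of $F_l$ lie in $H_l\cup R_l$. So no $z_i$ lies in $H_l\cup R_l$, and $y\notin E_l$. Choose a child $x\in F_l$ of $y$.

In both cases $x$ descends from $d_k$. Its exit path for $d_l$ therefore ends in $S$ or at a terminal of $d_l$.

**Step 1: a default action.** Let $T^a$ be the expected utility of $V_l$ when $I_k$ and $d_k$ are held at $1$ and $d_l$ takes action $a$ in all clean cells. Then
$$T^1-T^0=\sum_{c\in\{1,2\}^S}J_c ,$$
where $J_c$ collects the configurations with $S=c$. Every monomial of $J_c$ contains a coordinate $P(w=c_w\mid\cdot)$ for each $w\in S$. So distinct $J_c$ share no monomial. Pinning the random nodes of $I_l\setminus I_k$ to $1$ turns $J_{\mathbf 1}$ into $X^l_1-X^l_0$.

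In the direct case, $J_{\mathbf 1}$ involves the end of the exit path from $x$, and hence $x$ by Lemma 2(a). Choose a monomial $\mu$ of $J_{\mathbf 1}$ that involves $x$. In the indirect case, pin the $z_i$ to $1$. This leaves $J_{\mathbf 1}$ nonzero, and we choose any monomial $\mu$ of the result.

Choose $g\in\{0,1\}$ so that $T^g$, pinned in the same way, contains $\mu$. By symmetry it contains every image of $\mu$ under exchanges on $S$.

Given a *corner* $c\in\{1,2\}^S$, consider two tables. The first takes $g$ in every clean cell. The second differs from it by taking $1-g$ when $S=c$. Write $Y^+=T^g$ and $Y^-$ for their expected utilities, so that $Y^+-Y^-=\pm J_c$.

In the indirect case, $d_l$ will use the second table. In the direct case, it will use one table for each value of $d_k$. The corner and this assignment are chosen in Steps 3 and 4. The resulting continuation for $d_k$ is symmetric.

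**Step 2: every such choice is rich.** The utility coordinates of different successors and fresh nodes are separate. So it suffices to check (R1) and (R2) on the corresponding parts of $(X_0^k,X_1^k)$.

For a fresh node $v$, let a path from $d_k$ to $v$ copy $d_k$, and pin all other random nodes. This can be done while avoiding any one forbidden value. The two parts become different coordinates of $f_v$, which proves both conditions.

For the successor $d_l$, let $(P_0,P_1)$ be its part. After exchanges we may assume $c=\mathbf 1$. We specialize this pair as follows.

- In the direct case, tie the parameters on $d_k$. This gives $(Y^-,Y^+)$, up to order.
- In the indirect case, let the $z_i$ copy $d_k$, let the copied value select one of two arbitrary conditional distributions for $y$, and let all other nodes ignore $d_k$ and the $z_i$. Then $P_0,P_1$ are two copies of $Y^-$, with the $z_i$ pinned and with separate distributions for $y$. Next let the first distribution use only $0,1$, let the second be the same with $1$ replaced by $2$, and identify the rows $y=1$ and $y=2$. This gives $(Y^-,Y^+)$ with $y=2$ forbidden.

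Call the result the *reduced pair*. Pinning the random nodes of $I_l\setminus I_k$ to $1$ turns it into $(X^l_{1-g},X^l_g)$.

*Proof of (R2).* Rank two at the terminals of $d_l$ is inherited. The other terminals to be checked are the nodes of $S$.

Let $w\in S$, with $w\ne y$ in the indirect case. The difference of the reduced pair involves $P(w=1\mid\cdot)$ but not $P(w=2\mid\cdot)$. Its member $Y^+$ involves $P(w=2\mid\cdot)$, through the image of $\mu$ under the exchange of $w$. So the rank at $w$ is two.

For $y$, observe that $Y^-$ contains the image of $\mu$ under the exchange of $y$. Thus $P_0$ and $P_1$ each involve their own distribution for $y$ and not the other one. So the rank at $y$ is two.

*Proof of (R1).* Forbid $w=j$, where $w\notin I_k$. There are five cases.

- If $w\in H_l$, use (R1) for $d_l$.
- If $w\notin H_l\cup R_l$, no table in $H_l$ reads $w$, so its values can be permuted freely. The specialization to $(X^l_{1-g},X^l_g)$ needs at most two of them.
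- If $w\in S$ and $j=1$, the corner never occurs and both tables give $T^g$. The image of $\mu$ under the exchange of $w$ survives. It involves $x$ in the direct case and $y$ in the indirect case. Hence $P_0\ne P_1$.
- If $w\in S$ and $j\ne1$, the specialization to $(X^l_{1-g},X^l_g)$ avoids $j$, except in the next case.
- In the indirect case, suppose $w=y$ and $j=2$. The reduced pair has rank two at the end of the exit path from $x$. By Lemma 2(a), $Y^-$ with $y=2$ forbidden involves $x$, and then $y$. Hence $P_0\neq P_1$.

This proves richness. It also gives two facts needed below. In the direct case, $(Y^-,Y^+)$ has rank two at $x$, by Lemma 2(b) along the exit path. In the indirect case, $Y^-$ involves a child of $d_k$, since $P_0\ne P_1$.

**Step 3: choosing the corner.** Work among parameters tied on $I_k\cup\{d_k\}$. There the clean cells of $d_l$ give one irreducible polynomial $A_l(c)$ for each corner $c$, and no two of these are proportional.

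Let $\widehat Y^\pm$ be the $V_l$-parts of $Q_k(\mathbf 1,1)$ under the two tables. They specialize to $Y^\pm$ when $E_k$ is pinned. The factorization used for (1), applied to $d_l$, gives
$$\widehat Y^+-\widehat Y^-=\pm\kappa\,A_l(c), \tag{3}$$
where $\kappa$ is a rational function that is positive at positive probabilities.

In the direct case, choose for each $c$ a nonzero minor $D_c$ of $(\widehat Y^-,\widehat Y^+)$ at $x$. It is free of $x$, because both polynomials are affine in $x$. Since $A_l(c)$ involves $x$, it does not divide $D_c$.

The plan of $d_l$ is supported on a connected neighbourhood of the segment from $(p,u^-)$ to $(p,u^+)$. The function $\min_c(2g-1)A_l(c)$ takes both signs there. By the Fact, there is a point at which exactly one $A_l(c)$ vanishes, all the others favour $g$, and, in the direct case, $D_c\ne0$. This fixes the corner.

In the indirect case, move slightly so that the corner favours $1-g$ and $\widehat Y^-$ has nonzero gradient in the coordinates of the children of $d_k$.

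These properties can be retained at every nearby $p$ by adjusting the utilities on $V_l$, because $A_l(c)$ is a nonzero linear form in them. We can therefore treat all successors in turn and obtain a common $p$. For each fresh node, perturb $p$ and choose utilities so that its part of $Q_k(\mathbf 1,1)$ also has nonzero gradient in the children of $d_k$. Call the resulting point $\theta$.

**Step 4: making $A_k$ change sign.** Let $\Delta$ be a vector in the coordinates of the children of $d_k$, tied on $I_k$. Add $s\Delta$ to the rows $d_k=1$ of $\theta$, and subtract it from the rows $d_k=0$.

The part of $A_k$ belonging to a successor or fresh node $i$ becomes $sM_i(\Delta)+O(s^2)$, where $M_i$ is a nonzero linear form. For an indirect successor, $M_l$ is twice the differential of $\widehat Y^-$. For a direct successor, it is the differential of $\widehat Y^-+\widehat Y^+$, whichever way the two tables are assigned. The constant term vanishes by (3).

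For a direct successor, let $L_l$ be the differential of $A_l(c)$. By (3) and $D_c\ne0$, the forms $M_l$ and $L_l$ are linearly independent.

Choose positive weights $\lambda_i$ so that $M=\sum_i\lambda_iM_i$ is nonzero and proportional to none of the $L_l$. Each of these requirements excludes only a proper linear subspace of weights. Choose $\Delta\in\ker M$ with every $L_l(\Delta)\neq0$. Then choose $\Delta^-,\Delta^+$ close enough to preserve those signs, with $M(\Delta^-)<0<M(\Delta^+)$.

For small $s>0$ and every $\Delta'$ between $\Delta^-$ and $\Delta^+$, the corner of a direct successor has advantage $\pm sL_l(\Delta')+O(s^2)$, with opposite signs for the two values of $d_k$. Assign its two tables accordingly. All tables of the continuation are now supported.

After this perturbation, multiply the utilities of part $i$ by $\lambda_i$. Support is preserved, and $A_k$ has opposite signs at the two ends. Thus $A_k$ changes sign on a connected open set of parameters tied on $I_k$ that support the continuation.

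**Step 5: the plan for $d_k$.** By Lemma 3 and the Fact, this set contains a zero of $A_k$ at which every nonzero $A_k(r)$ with $r$ unclean is nonzero. We may also require $\partial_tA_k\ne0$ for some utility coordinate $t$.

Define the table on unclean cells by the signs at this point, taking action $0$ for zero polynomials. It is invariant under exchanges because the point is tied. Moving $t$ and its images under exchanges slightly in both directions gives $u^-$ and $u^+$. □

### 5.4 Reading off the required dimensions

Fix a non-idle $d_k$ and its plan from Proposition 2. Set all value functions outside $V_k$ to zero.

**Lemma 4** *For any $\varepsilon\in\{-1,0,1\}^{R_k}$, there is a point with positive probabilities that supports the plan and at which, for every clean $r$, the sign of $A_k(r)$ is that of*
$$-\tfrac12+\sum_{w:\ r_w\ne1}\varepsilon_w .$$
*The point can be taken tied on every node of $I_k$ except those $w\in R_k$ with $\varepsilon_w\ne0$.*

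**Proof:** By the Fact, there is a tied zero of $A_k$ supporting the plan at which all $\partial A_k/\partial t_w$ are nonzero, as is $\partial A_k/\partial t$ for some utility coordinate $t$.

For each $w$, add $s\varepsilon_w/(\partial A_k/\partial t_w)$ to those images of $t_w$ under exchanges on $I_k$ in which $w$ has been exchanged. Subtract $s/(2\,\partial A_k/\partial t)$ from all images of $t$. Then $A_k(r)$ equals $s$ times the displayed number, plus $O(s^2)$. Take $s>0$ small. □

**Proof of Theorem 1:** We first deal with larger frames. Map each frame onto the small one. Let probabilities and utilities depend only on the images of the parents, and divide the probability of each small value equally among its preimages. By backward induction, each new $Q_l(r,\cdot)$ is a positive multiple of the old one. So the optimal actions are the preimages of the old optimal actions. We are free to choose the surjections.

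*Parts 1 and 2.* Take every $\varepsilon_w=1$. Action $0$ is uniquely optimal at $\mathbf 1$, and action $1$ is uniquely optimal at every other clean cell. Every member of $R_k$ therefore matters. Choose the surjections so that the two given cells go to $\mathbf 1$ and to another clean cell. This proves part 2, and Proposition 1 then gives part 1.

*Part 3.* We must prevent earlier decisions from reporting $b$ to $d_k$. To do so, we give each decision in $R_k$ a strict preference for action $1$ on two histories that differ only in $b$.

Write $X_a=X^k_a$. For a random $w\in R_k\setminus\{b\}$, let $X_a^w$ be $X_a$ with the rows $w=2$ in place of the rows $w=1$. Let $N_w$ be the expected utility when $w$ is held at $0$, the rest of $I_k$ is held at $1$, and the plan is followed. Since $X^w_0\ne X^w_1$, we can choose $g_w$ with $X^w_{g_w}\ne N_w$.

Apply Lemma 4 with $\varepsilon_w=2g_w-1$ for these $w$, with $\varepsilon_b=1$, and with $\varepsilon=0$ at decisions. This completes the table of $d_k$. All tables in $H_k$ are supported on a nonempty open set of parameters tied on $d_1,\dots,d_{k-1}$.

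Let $\omega$ give every random node of $I_k$ the value $1$, and let $\omega'$ differ from it by $b=2$. For a decision $d_j\in R_k$, choose a child $x_j\in F_k$. Let $U_j$ and $U_j'$ be the value polynomials for $V_k$ under these tables, with $d_1,\dots,d_{k-1}$ held at $1$, summed over the configurations that agree on the random nodes of $I_j$ with $\omega$ and $\omega'$ respectively.

*Claim.* If $b\in I_j$, then $(U_j,U'_j)$ has rank two at $x_j$. If $b\notin I_j$, then $U_j=U_j'$ involves $x_j$.

By Lemma 2, it suffices to prove this at the end $w$ of an exit path from $x_j$. Since $w$ descends from $d_j$, it lies outside $I_j$.

Suppose $b\in I_j$. Make $b$ uniform and identify its rows $1$ and $2$. If $w$ is a terminal, pin the other random nodes of $I_k$ to $1$. The pair becomes a constant multiple of $(X_0,X_1)$, and (R2) applies. If $w\in E_k$, pin all of them except $w$, and give $w$ probabilities $q_0,q_1,q_2$ that ignore its parents. Up to a common constant, the pair becomes
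$$q_0N_w+q_1X_a+q_2X^w_{g_w},\qquad a=0,1 .$$
Its minor in $(q_1,q_2)$ is $\pm(X_1-X_0)(X^w_{g_w}-N_w)\ne0$.

Suppose $b\notin I_j$. If $w\ne b$, pin $b$ to $1$ and use the first member of the same pairs. If $w=b$, pin the other random nodes of $I_k$ to $1$. Pinning $b$ to $1$ and to $2$ then gives $X_0$ and $X_1$, up to renaming rows, and these differ. The claim follows.

Choose a point in the open set at which all these minors and gradients are nonzero. For each $d_j\in R_k$ there is then a direction $\Delta_j$ in the coordinates of $x_j$, tied on the earlier decisions, along which both $U_j$ and $U_j'$ have positive derivative. Add $s\Delta_j$ to the rows $d_j=1$ of $x_j$, for all these $j$ at once. For small $s>0$, the tables in $H_k$ remain optimal.

Let $h$ be a history of $d_j$ whose random part agrees with $\omega$. Then
$$W_j(h,1)-W_j(h,0)=s\,\partial_{\Delta_j}U_j+O(s^2)>0 .$$
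To see this, expand the utility of each strategy for $d_{j+1},\dots,d_{k-1}$ in $s$. The constant term depends on neither the strategy nor the action of $d_j$. The first-order term coming from any $\Delta_i$ with $i\ne j$ does not depend on the action of $d_j$. The term coming from $\Delta_j$ does not depend on the strategy. Maximizing over the finitely many strategies gives the formula. The same holds for $\omega'$, with $U_j'$ in place of $U_j$.

An optimal policy for $\mathcal K^*$ is optimal in the completion. It therefore takes optimal actions along $\omega$ and $\omega'$, both of which have positive probability. Every decision in $R_k$ takes action $1$ along both. So $d_k$ reaches two cells that differ only in $b$, and it must take action $0$ in one and action $1$ in the other. No optimal policy can ignore $b$ at $d_k$.

For larger frames, choose surjections under which action $1$ of each decision has a single preimage. The same argument applies. □

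The last argument also works in $\mathcal K$ if the decision parents of $d_k$ outside $R_k$ are given one value each. It thus yields the completeness theorem of [12] with at most three values per random node and two per decision.

## 6 Conclusions

We have studied dimension shrinking when the frames are part of the input. In a soluble skeleton whose random nodes have at least three values and whose decisions have at least two, the requisite parents determine the smallest table that is optimal cell by cell and can be laid out before the numbers are known. In smooth soluble skeletons, two values per node are enough. This turns the sufficient condition of [13] into an exact one, and removes the need for growing frames in [12].

Theorem 2 shows that binary random nodes in non-smooth skeletons can permit savings that no test based on the graph alone can detect. We have not characterized all such savings, and that problem remains open.

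## References

[1] J. Bochnak, M. Coste and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer.

[2] R. Carey, S. Lee and R. J. Evans (2024), Toward a complete criterion for value of information in insoluble decision problems, arXiv:2407.09883.

[3] T. Everitt, R. Carey, E. Langlois, P. Ortega and S. Legg (2021), Agent incentives: a causal perspective, *Proc. AAAI*.

[4] E. Fagiuoli and M. Zaffalon (1998), A note about redundancy in influence diagrams, *International Journal of Approximate Reasoning*, 19.

[5] R. A. Howard and J. E. Matheson (1984), Influence diagrams, in *The Principles and Applications of Decision Analysis*, Vol. II, Strategic Decisions Group.

[6] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H. G. Leimer (1990), Independence properties of directed Markov fields, *Networks*, 20.

[7] S. Lee and E. Bareinboim (2020), Characterizing optimal mixed policies: where to intervene and what to observe, *Proc. NeurIPS*.

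[8] C. Meek (1995), Strong completeness and faithfulness in Bayesian networks, *Proc. UAI*, pp. 411–418.

[9] T. D. Nielsen and F. V. Jensen (1999), Welldefined decision scenarios, *Proc. UAI*, pp. 502–511.

[10] D. Nilsson and S. L. Lauritzen (2000), Evaluating influence diagrams using LIMIDs, *Proc. UAI*.

[11] R. D. Shachter (1998), Bayes-Ball: the rational pastime, *Proc. UAI*.

[12] C. van Merwijk, R. Carey and T. Everitt (2022), A complete criterion for value of information in soluble influence diagrams, *Proc. AAAI*, arXiv:2202.11629.

[13] N. L. Zhang, R. Qi and D. Poole (1994), Minimizing decision table sizes in influence diagrams: dimension shrinking, in *Selecting Models from Data*, Springer.
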